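# Nearly Tight Round Complexity of Prototype Selection with Value and Kernel Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Khanna, Kim, Ghosh and Koyejo explain predictions by choosing training examples with Sequential Bayesian Quadrature (SBQ) and a Fisher kernel. They derive its rate from weak submodularity and list a distributed variant with the same rate. We determine, up to logarithmic factors, how many rounds of parallel queries are needed to obtain half the value of the best $r$ out of $t$ examples. The output size may range from twice that of the greedy guarantee's natural scale ($r/\lambda$ or $r/m$ below) up to $t^{1/4}$, and each round may contain $t^{4/3}$ queries.

With value queries to a monotone $\lambda$-weakly submodular objective, where $1/r\le\lambda\le0.99$, the answer is $\widetilde\Theta(\sqrt{r/\lambda})$. Submodular objectives need only logarithmically many rounds. For the SBQ objective with queries to a normalized kernel whose smallest sparse eigenvalue is at least $m$, where $r^{-2}\le m\le0.99$, the answer is $\widetilde\Theta((r/m)^{1/3})$. Both upper bounds come from algorithms that nearly retain the guarantee of sequential greedy selection. The second lower bound holds for Fisher kernels and shows that the listed distributed rate fails when the number of machines is large.

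## 1 Introduction

A short list of training examples is a useful explanation of a prediction, provided that it can be found in a large training set. Khanna et al. [1] build such a list one example at a time. They embed the data with a Fisher kernel and use SBQ to approximate the mean embedding of the test set. The objective is $\lambda$-weakly submodular, with $\lambda$ controlled by sparse eigenvalues. Hence $(r/\lambda)\log(1/\epsilon)$ greedy steps recover a $1-\epsilon$ fraction of the value of the best $r$ examples.

Each step is a pass over the training set, and it must wait for the previous step. For large data, Table 1 of [1] proposes a two-round distributed variant and assigns it the same rate. Our question is how far the number of rounds can actually be reduced.

We obtain the following results. Corollary 5 gives the parameter ranges in which the bounds match.

- Weak submodularity alone permits $\widetilde O(\sqrt{r/\lambda})$ rounds of value queries, with an arbitrarily small constant loss in the greedy guarantee (Theorem 1).
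- This is optimal up to logarithms. For any fixed $\lambda<1$ and a large enough training set, $R$ rounds of polynomially many queries guarantee only an $\widetilde O(R^2/r)$ fraction of the optimum (Theorem 2).
- For the SBQ objective, $\widetilde O((r/m)^{1/3})$ rounds of kernel queries suffice, again with an arbitrarily small constant loss (Theorem 3).
- This is also optimal up to logarithms, already for Fisher kernels, when a round reads $o(t^2/r^2)$ kernel entries and the output has size $o(t/r)$ (Theorem 4).

**Related work:** For monotone submodular objectives, two distributed rounds give a constant factor [2, 3], and $O(\log t)$ rounds of value queries come within any constant of the greedy ratio [4, 5]. The polynomial round lower bound of [6] concerns ratios extremely close to $1-1/e$. Ours rules out every constant ratio.

Weak submodularity is due to Das and Kempe [7], and its greedy ratio $1-e^{-\lambda}$ is optimal for polynomially many value queries [8]. The closest parallel algorithms need more than weak submodularity. The two-round guarantee of [9] is multiplied by a subadditivity ratio, and the logarithmic-round algorithm of Qian and Singer [10] assumes differential submodularity. For regression, both guarantees deteriorate with the largest sparse eigenvalue, which can be of order $r$. Khanna, Hodgkinson and Mahoney [11] prove a distributed quadrature rate for $r=1$ and ask about $r>1$. Elenberg et al. [12] use a minimum of two counts to rule out small-memory single-pass streaming. We know of no earlier polynomial round lower bound for constant-factor weakly submodular maximization, and of no earlier algorithm using $o(r)$ rounds under this assumption alone.

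Several of our ingredients are borrowed. Testing all prefixes of a random sequence at once comes from [13, 14], and the reweighting follows Littlestone [15] and Clarkson [16]. The hard instances adapt Nemirovski's shifted maximum [17] and Nesterov's tridiagonal quadratic [18]. Carmon et al. [19] use the stability of a softmax on small balls to minimize a maximum of losses to accuracy $\delta$ in about $\delta^{-2/3}$ passes, and they prove a corresponding lower bound; see [20] for matrix games. Our cube root is this exponent at $\delta=\sqrt{m/r}$. We attain it while selecting essentially no more examples than the greedy guarantee calls for.

## 2 Background

Sets are written in sans serif, logarithms are natural, and $x_+=\max\{x,0\}$. The training set is $[t]$, with $t\ge2$. An objective $g:2^{[t]}\to\mathbb R$ is always monotone, with $g(\emptyset)=0$. We write
$$\Delta_j(\mathsf L)=g(\mathsf L\cup\{j\})-g(\mathsf L),\qquad g^\star=g(\mathsf S^\star)=\max_{|\mathsf S|=r}g(\mathsf S).$$
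An algorithm may return up to $k$ examples.

### 2.1 Fisher Kernels and Bayesian Quadrature

The Fisher kernel embeds example $j$ as $\phi_j=\mathcal I^{-1/2}\nabla_\theta\log p(\mathbf x_j\mid\hat\theta)$, where $\mathcal I$ is the Fisher information of the fitted model. Let $\mathbf y$ be the mean embedding of the test set, and put $K_{ij}=\langle\phi_i,\phi_j\rangle$ and $z_j=\langle\phi_j,\mathbf y\rangle$.

Let $\rho_{\mathsf L}$ be the residual of $\mathbf y$ after projection onto the span of $\{\phi_j:j\in\mathsf L\}$. The *SBQ objective* is the reduction in posterior variance,
$$g(\mathsf L)=\|\mathbf y\|^2-\|\rho_{\mathsf L}\|^2.$$
It equals $\mathbf z_{\mathsf L}^\top\mathbf K_{\mathsf{LL}}^{-1}\mathbf z_{\mathsf L}$ when the inverse exists. Rescaling an embedding does not change $g$, so we normalize to $\|\phi_j\|=1$. For $\mathsf L\subseteq\mathsf L'$ we then have
$$g(\mathsf L')-g(\mathsf L)=\|\rho_{\mathsf L}-\rho_{\mathsf L'}\|^2,\qquad \Delta_j(\mathsf L)\ge\langle\phi_j,\rho_{\mathsf L}\rangle^2.\tag{1}$$
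Let $m_s$ be the minimum of $\mathbf w^\top\mathbf K\mathbf w$ over unit vectors with at most $s$ nonzero entries.

### 2.2 Weak Submodularity

The objective is *$\lambda$-weakly submodular*, for $\lambda\in(0,1]$, if all disjoint $\mathsf L,\mathsf S$ satisfy
$$\sum_{j\in\mathsf S}\Delta_j(\mathsf L)\ge\lambda\,\big(g(\mathsf L\cup\mathsf S)-g(\mathsf L)\big).\tag{2}$$
After $k$ steps, greedy selection then has value at least $(1-e^{-\lambda k/r})g^\star$. The SBQ objective satisfies (2) with $\lambda=m_{k+r}$ whenever $|\mathsf L|\le k$ and $|\mathsf S|\le r$ [7]. We use this order of sparsity, whereas [1] writes $2r$.

### 2.3 Rounds

In one *round*, an algorithm submits at most $q$ queries and then receives all the answers. It may be randomized, and its computation between rounds is unrestricted.

- A *value query* returns $g(\mathsf Q)$ for a set $\mathsf Q$ of any size.
- A *kernel query* returns one entry $K_{ij}$. In this model $\mathbf z$ is given in advance, as in Algorithm 1 of [1].

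## 3 Prototype Selection in Few Rounds

Both algorithms draw examples from a fixed distribution for as long as a random draw nearly achieves the gain guaranteed to a greedy step. All these additions fit into one round. When the distribution stops working, they either make substantial progress or improve the distribution.

Fix $\epsilon,\eta\in(0,1/2]$. A *run* with target $V$ starts from $\mathsf L=\emptyset$ and tracks $\operatorname{gap}(\mathsf L)=(V-g(\mathsf L))_+$. It halts as soon as the gap is at most $\epsilon V$ or it has made $k$ additions. Adding an example that is already present counts as an addition.

Let $g_1=\max_jg(\{j\})$, so that $g_1\le g^\star\le rg_1/\lambda$. We execute runs in parallel for
$$V=(1-\epsilon)^i\,rg_1/\lambda,\qquad 0\le i<J:=1+\lceil\epsilon^{-1}\log(r/\lambda)\rceil.$$
One of these targets lies in $[(1-\epsilon)g^\star,g^\star]$. We cut all runs off at the round bounds proved below and return the best set. In the kernel model, a known lower bound $m\le m_{k+r}$ replaces $\lambda$.

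### 3.1 An Algorithm Using Value Queries

Define the normalized gains and a threshold by
$$x_j(\mathsf L)=\frac r\lambda\cdot\frac{\min\{\Delta_j(\mathsf L),\operatorname{gap}(\mathsf L)\}}{\operatorname{gap}(\mathsf L)},\qquad N=\frac r\lambda\log\frac1\epsilon,\qquad \omega=\eta\sqrt{\frac N{2\log t}}.$$

**Algorithm 1.** Start with $w_j=1$ for all $j$, and repeat the following round.

1. Draw $j_1,\dots,j_k$ independently from the distribution $p\propto w$. Query $g(\mathsf L\cup\{j_1,\dots,j_i,j\})$ for all $0\le i\le k$ and $j\in[t]$.
2. While $\mathbb E_{j\sim p}\,x_j(\mathsf L)\ge1-\eta$, add the next draw to $\mathsf L$.
3. If $\max_jx_j(\mathsf L)>\omega$, add a maximizer. Otherwise multiply each $w_j$ by $(1+\eta)^{x_j(\mathsf L)/\omega}$.

### 3.2 An Algorithm Using Kernel Queries

Let $\mathcal A$ consist of the $2t$ signed embeddings $\pm\phi_j$. For a vector $\psi$, let $P_\psi$ be the distribution on $\mathcal A$ proportional to $e^{\langle a,\psi\rangle}$. Put $\zeta=\eta/6$ and $X=\zeta^{-1}\sqrt{r/m}\,\log(2t)$.

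A run is divided into phases. A phase that starts at $\mathsf L_0$ sets
$$G=\operatorname{gap}(\mathsf L_0),\qquad \gamma=(1-\zeta)\sqrt{mG/r},\qquad \sigma=X^{1/3}/\sqrt G,\qquad \psi=0.$$
It ends as soon as $g(\mathsf L)-g(\mathsf L_0)\ge\zeta^2G$.

**Algorithm 2 (one phase).** Spend one round reading the kernel columns of $\mathsf L_0$. Then repeat the following round.

1. Record $\rho=\rho_{\mathsf L}$. Make $k$ independent draws from $p=P_{\psi+\sigma\rho}$ and query their kernel columns.
2. Repeat the following until neither case applies.
   - (a) If $\max_j\langle\phi_j,\rho_{\mathsf L}\rangle^2\ge\zeta^2G$, add a maximizer. This ends the phase.
   - (b) Otherwise, if $\mathbb E_{a\sim p}|\langle a,\rho_{\mathsf L}\rangle|>(1-\zeta)^2\gamma$, add the next draw.
3. If $\sigma\|\rho_{\mathsf L}-\rho\|\le\zeta/2$, replace $\psi$ by $\psi+\sigma\rho_{\mathsf L}$.

The queried columns determine everything the algorithm uses. This follows from (1) and the identity $\langle\phi_j,\rho_{\mathsf L}\rangle=z_j-\mathbf K_{j\mathsf L}\mathbf K_{\mathsf{LL}}^{-1}\mathbf z_{\mathsf L}$.

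## 4 Analysis

We begin with what weak submodularity alone provides. All proofs are in the appendix.

**Theorem 1.** Let $g$ be $\lambda$-weakly submodular. Algorithm 1 uses at most
$$3+\frac3\eta\sqrt{\frac r\lambda\,\log t\,\log\frac1\epsilon}$$
rounds of $O(Jkt)$ value queries. It returns a set $\mathsf S$ of size at most $k$ with
$$\mathbb E\,g(\mathsf S)\ge\big(1-e^{-(1-\eta)\lambda k/r}-2\epsilon\big)\,g^\star.$$

**Theorem 2.** Let $\lambda\in(0,1)$ and $\mu\ge k$. Let $h,R$ be positive integers with $D:=h(R+1)\le r\le t/2$. Consider any algorithm that uses $R$ rounds of $q$ value queries and returns a set $\mathsf S$ of size at most $k$. There is a $\lambda$-weakly submodular objective for which
$$\frac{\mathbb E\,g(\mathsf S)}{g^\star}\le\frac{4\lambda D^2}{(1-\lambda)r}\log\frac{2D}{1-\lambda}+\frac k\mu+(qR+1)\Big(\frac{2\mu r}t\Big)^h.$$
This remains true if each query of size at most $\mu$ reveals $g$ on all its subsets.

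The geometry of quadrature reduces the exponent.

**Theorem 3.** Let $g$ be the SBQ objective of a normalized kernel with $m_{k+r}\ge m>0$. Algorithm 2 uses
$$O\Big(\eta^{-8/3}\,(r/m)^{1/3}\,\log^{2/3}t\;\log\frac1\epsilon\Big)$$
rounds of $O(Jkt)$ kernel queries. It returns a set $\mathsf S$ of size at most $k$ with
$$\mathbb E\,g(\mathsf S)\ge\big(1-e^{-(1-\eta)mk/r}-2\epsilon\big)\,g^\star.$$

**Theorem 4.** Let $\nu\in(0,1)$ and $R\ge1$. Let $t$ be even, with $2(R+2)\le r\le t/2$. Consider any algorithm that uses $R$ rounds of $q$ kernel queries and returns a set $\mathsf S$ of size at most $k$. There are $t$ training points and one test point such that the Fisher kernel of the maximum likelihood fit of $\mathcal N(\theta,\mathbf I)$ has the following properties.

- It has unit diagonal, and $m_s\ge\nu(1-s/t)$ for every $s\le t$.
- Some $r$ training examples give zero posterior variance.
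- The algorithm's output satisfies
$$\frac{\mathbb E\,g(\mathsf S)}{g^\star}\le\frac{4\nu(R+2)^3}{(1-\nu)r}+\frac{12qr^2}{t^2}+\frac{kr}t.$$

**Corollary 5.** Let $r$ be sufficiently large, $t$ even and $k\le t^{1/4}$. Let $R^\star$ be the least number of rounds, of $t^{4/3}$ queries each, with which an algorithm can guarantee $\mathbb E\,g(\mathsf S)\ge g^\star/2$.

(a) For value queries to $\lambda$-weakly submodular objectives, with $1/r\le\lambda\le0.99$ and $k\ge2r/\lambda$,
$$\Omega\Big(\sqrt{\frac r{\lambda\log r}}\Big)\le R^\star\le O\Big(\sqrt{\frac{r\log t}\lambda}\Big).$$

(b) For kernel queries to normalized kernels with $m_{k+r}\ge m$, where $r^{-2}\le m\le0.99$ and $k\ge2r/m$,
$$\Omega\big((r/m)^{1/3}\big)\le R^\star\le O\big((r/m)^{1/3}\log^{2/3}t\big).$$

**Discussion:** With $k=r$, Theorem 1 approaches the optimal ratio $1-e^{-\lambda}$. That ratio is continuous at $\lambda=1$, but the number of rounds changes from logarithmic to polynomial. Theorem 2 forces $\widetilde\Omega(r^{1/4})$ rounds even at $\lambda=1-r^{-1/2}$.

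A larger constant $h$ extends the lower bound in (a) to any polynomial number of queries. Some limit on queries is unavoidable in (b), since $t^2$ of them reveal the whole instance.

### 4.1 Scalability

Both algorithms can be distributed over $l$ machines. Each machine stores $t/l$ examples and their weights. A coordinator broadcasts the current set and the draws, and each machine reports a weighted sum and a maximum for every prefix. Per run, a round takes a constant number of exchanges, with $O(k)$ examples and numbers per machine.

| Method | Assumption | Rounds, for fixed $\epsilon,\eta$ | Lower bound (Corollary 5) |
|---|---|---|---|
| Sequential greedy | ratio $\lambda$ | $O(r/\lambda)$ | |
| Algorithm 1 | ratio $\lambda$ | $\widetilde O(\sqrt{r/\lambda})$ | $\widetilde\Omega(\sqrt{r/\lambda})$ |
| Algorithm 2 | $m_{k+r}\ge m$ | $\widetilde O((r/m)^{1/3})$ | $\Omega((r/m)^{1/3})$ |

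The lower bounds also cover machines that evaluate the objective or the kernel only on examples they hold, with arbitrary communication between rounds. A machine holding $\mu$ examples is simulated by one all-subsets query in Theorem 2, and by $\mu^2$ kernel queries in Theorem 4.

## 5 Relationship with Distributed Greedy Selection

In the distributed algorithms of [1, 9, 11], each of $l$ machines selects $k$ examples from its part of the data, and a coordinator selects from the union. With parts of size at most $2t/l$, this is a two-round kernel algorithm with $q\le\max\{4t^2/l,(lk)^2\}$.

Fix $\nu$, take $l=r^3$, and fix any budget $k$. For sufficiently large $t$, Theorem 4 gives
$$\mathbb E\,g(\mathsf S)=O(g^\star/r),$$
with a constant depending only on $\nu$.

In these instances, $r$ examples reproduce the test embedding exactly, and the smallest sparse eigenvalue is at least $\nu-o(1)$. The largest $(r+1)$-sparse eigenvalue is at most $r+1$, so the budget prescribed by Table 1 of [1] is bounded independently of $t$. Its distributed row therefore fails when the number of machines is unrestricted. For the same reason, the distributed rate of [11] does not extend to general $r$, and the subadditivity factor of [9] cannot be dropped.

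**Conclusion:** In the regimes of Corollary 5, parallel queries reduce the number of greedy rounds to about its square root under weak submodularity and to about its cube root for quadrature, and no further. We have not determined the logarithmic factors, the best dependence on $\epsilon$ and $\eta$, or the exact transition as $\lambda$ approaches $1$.

## Appendix

For the upper bounds, we count rounds with a potential function and show that each addition contracts the gap in expectation. For the lower bounds, we hide a chain of groups among irrelevant examples. A round exposes only the next few groups, and a set that misses a group has little value.

In the upper bounds we may assume $g^\star>0$, and we consider a run with $(1-\epsilon)g^\star\le V\le g^\star$. Whether a draw is used depends only on earlier draws, and unused draws do not affect later decisions. Each draw that is used therefore has conditional distribution $p$.

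**Lemma 6.** Suppose that this run always halts before it is cut off. Suppose also that each addition multiplies the gap by at most $1-\alpha$ in conditional expectation. Then its output satisfies $\mathbb E\,g(\mathsf L)\ge(1-e^{-\alpha k}-2\epsilon)g^\star$.

*Proof.* Let $Y_i$ be the gap after $i$ additions, set to zero once the gap is at most $\epsilon V$. Then $\mathbb EY_k\le e^{-\alpha k}V$, and the final gap is at most $\epsilon V+Y_k$. Combine this with $0\le g^\star-V\le\epsilon g^\star$. ∎

### A.1 Proof of Theorem 1

At every state before the run halts,
$$\frac1r\sum_{j\in\mathsf S^\star}x_j(\mathsf L)\ge1.\tag{3}$$
Indeed, if some $j\in\mathsf S^\star$ has $\Delta_j(\mathsf L)\ge\operatorname{gap}(\mathsf L)$, then $x_j=r/\lambda\ge r$. Otherwise (3) follows from (2) applied to $\mathsf S^\star\setminus\mathsf L$, since $g(\mathsf L\cup\mathsf S^\star)\ge V$.

Adding $j$ multiplies the gap by exactly $1-\lambda x_j/r$. An addition in step 3 has $x_j>\omega$, so there are at most $N/\omega+1$ such additions.

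At a reweighting, we have $0\le x_j\le\omega$ for all $j$, and $\mathbb E_p\,x_j<1-\eta$. Since $(1+\eta)^u\le1+\eta u$ on $[0,1]$, the quantity $\log\sum_jw_j$ increases by at most $(\eta-\eta^2)/\omega$. By (3), the average of $\log w_j$ over $\mathsf S^\star$ increases by at least $\log(1+\eta)/\omega\ge(\eta-\eta^2/2)/\omega$. After $n$ reweightings, therefore,
$$n\,\frac{\eta-\eta^2/2}\omega\le\log t+n\,\frac{\eta-\eta^2}\omega,$$
which gives $n\le2\omega\eta^{-2}\log t$.

Every round of the run except possibly the last reaches step 3. Including one initial round to find $g_1$, the total is at most
$$3+\frac N\omega+\frac{2\omega\log t}{\eta^2}=3+\frac{2\sqrt{2N\log t}}\eta.$$

An addition in step 2 has expected normalized gain at least $1-\eta$. An addition in step 3 has normalized gain at least $1$, by (3). Lemma 6 applies with $\alpha=(1-\eta)\lambda/r$. ∎

### A.2 Proof of Theorem 2

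Let $\mathsf G_1,\dots,\mathsf G_D$ be disjoint sets of size $B=\lfloor r/D\rfloor\ge r/(2D)$. Put
$$\beta=\frac{1-\lambda}{2\lambda},\qquad c=\frac\beta{(1+\beta)D},\qquad \Lambda=1+\frac1c.$$
These parameters satisfy
$$(1+\beta)(1+cD)=\frac1\lambda,\qquad \frac{1+c}\Lambda=c,\qquad \Lambda\le\frac{2D}{1-\lambda}.$$

For a set $\mathsf S$, let $a_i(\mathsf S)=\Lambda^{-i}e^{-\beta|\mathsf S\cap\mathsf G_i|}$, and define $U(\mathsf S)>0$ by
$$\sum_{i=1}^D\big(U(\mathsf S)\,a_i(\mathsf S)-c\big)_+=1.\tag{4}$$
The left side is continuous and unbounded in $U$, and strictly increasing wherever it is positive. The solution thus exists and is unique.

Set $F(\mathsf S)=\log(U(\mathsf S)/U(\emptyset))$. This function is monotone, with $F(\emptyset)=0$ and $F(\bigcup_i\mathsf G_i)=\beta B$. It is a soft minimum of shifted counts, and the cutoff $c$ makes later groups exactly invisible.

**Lemma 7.** If $\mathsf S\cap\mathsf G_j=\emptyset$, then $F(\mathsf S)$ does not depend on the counts $|\mathsf S\cap\mathsf G_i|$ for $i>j$. Moreover $F(\mathsf S)\le(j-1)\log\Lambda$.

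*Proof.* The $j$th term of (4) is at most $1$, so $U(\mathsf S)\le(1+c)\Lambda^j$. For $i>j$, this gives $U(\mathsf S)a_i(\mathsf S)\le(1+c)/\Lambda=c$. Hence $U(\mathsf S)$ is the unique solution of (4) with the sum restricted to $i\le j$. Taking $\mathsf S=\emptyset$ and $j=1$ shows that $U(\emptyset)=(1+c)\Lambda$, and the bound follows. ∎

**Lemma 8.** $F$ is $\lambda$-weakly submodular.

*Proof.* Fix $\mathsf L$, and write
$$b_i=U(\mathsf L)a_i(\mathsf L),\qquad p_i=(b_i-c)_+,\qquad d_i=p_i-(e^{-\beta}b_i-c)_+.$$
Then $\sum_ip_i=1$ and $d_i\ge0$.

First add one element of $\mathsf G_i\setminus\mathsf L$, and let $\delta\ge0$ be the increase in $F$. For every $b$ we have $(e^\delta b-c)_+\le e^\delta(b-c)_++(e^\delta-1)c$. Equation (4) for the enlarged set therefore gives
$$1\le e^\delta(1-d_i)+(e^\delta-1)cD.$$
Rearranging,
$$\delta\ge1-e^{-\delta}\ge\frac{d_i}{1+cD}.\tag{5}$$

Next add a set $\mathsf S$ disjoint from $\mathsf L$. Let $\Gamma\ge0$ be the increase in $F$, and put
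$$s_i=|\mathsf S\cap\mathsf G_i|,\qquad T_i=(e^{\Gamma-\beta s_i}b_i-c)_+.$$
By (4), $\sum_iT_i=1$. We claim that
$$T_i\ge(1+\Gamma)p_i-(1+\beta)s_id_i.\tag{6}$$
This is clear if $p_i=0$. For $p_i>0$ there are three cases.

- Suppose $e^{-\beta}b_i\ge c$. Then $d_i=(1-e^{-\beta})b_i\ge\beta b_i/(1+\beta)$. Also $T_i\ge(1+\Gamma-\beta s_i)b_i-c\ge(1+\Gamma)p_i-\beta s_ib_i$. Together these give (6).
- Suppose $e^{-\beta}b_i<c$ and $\Gamma\ge\beta s_i$. Then $d_i=p_i$, and $T_i\ge e^{\Gamma-\beta s_i}p_i\ge(1+\Gamma-\beta s_i)p_i$, which gives (6).
- Suppose $e^{-\beta}b_i<c$ and $\Gamma<\beta s_i$. Then $d_i=p_i$ and $s_i\ge1$, so the right side of (6) is negative.

Summing (6) over $i$ and applying (5),
$$\Gamma\le(1+\beta)\sum_is_id_i\le(1+\beta)(1+cD)\sum_{j\in\mathsf S}\big(F(\mathsf L\cup\{j\})-F(\mathsf L)\big).$$
The factor on the right is $1/\lambda$. ∎

The hard objective is
$$g(\mathsf S)=\min\Big\{1,\ \frac{F(\mathsf S)}{\beta B}+\frac{|\mathsf S|}\mu\Big\}.$$
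Adding a nonnegative modular function preserves (2). So does capping: either one added element reaches the cap and accounts for the whole gain, or all single-element gains are unchanged. Thus $g$ is $\lambda$-weakly submodular, with $g^\star=1$. Every set of size at least $\mu$ has value $1$.

Choose the groups uniformly at random and fix the algorithm's random bits. Define an *ideal execution* in which round $s$ is answered as if all counts $|\mathsf Q\cap\mathsf G_i|$ with $i>sh$ were zero. Its queries in round $s$ depend only on $\mathsf G_1,\dots,\mathsf G_{(s-1)h}$. Treat its output as a single query in round $R+1$.

Call a query in round $s$ *lucky* if it has size at most $\mu$ and meets each of $\mathsf G_{(s-1)h+1},\dots,\mathsf G_{sh}$. Given all earlier groups, each of these groups meets such a query with probability at most $\mu B/(t-r)\le2\mu r/t$. Hence the probability that some query is lucky is at most $(qR+1)(2\mu r/t)^h$.

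Suppose that no query is lucky. By Lemma 7, every ideal answer is correct, including the values on subsets of small queries. By induction on rounds, the real and ideal executions coincide. The output misses a group, so Lemma 7 gives
$$g(\mathsf S)\le\frac{D\log\Lambda}{\beta B}+\frac k\mu\le\frac{4\lambda D^2}{(1-\lambda)r}\log\frac{2D}{1-\lambda}+\frac k\mu.$$
In all other cases $g(\mathsf S)\le1$. The claimed bound therefore holds on average over the groups and the random bits, and so it holds for some choice of groups. ∎

### A.3 Proof of Theorem 3

The range of targets is valid because $g^\star\le\|\mathbf z_{\mathsf S^\star}\|^2/m\le rg_1/m$. Fix a phase.

**Lemma 9.** There is a point $\bar a$ in the convex hull of $\mathcal A$ such that $\langle\bar a,\rho_{\mathsf L}\rangle\ge\gamma$ for every $\mathsf L\supseteq\mathsf L_0$ with $g(\mathsf L)-g(\mathsf L_0)\le\zeta^2G$.

*Proof.* Let $\mathbf u=\rho_{\mathsf L_0}-\rho_{\mathsf L_0\cup\mathsf S^\star}$ and $\Gamma=\|\mathbf u\|^2$. By (1), $\Gamma\ge G$. Orthogonality gives $\langle\mathbf u,\rho_{\mathsf L_0}\rangle=\Gamma$. By (1) and Cauchy–Schwarz, $\langle\mathbf u,\rho_{\mathsf L}\rangle\ge(1-\zeta)\Gamma$.

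Write $\mathbf u=\sum_{j\in\mathsf L_0\cup\mathsf S^\star}w_j\phi_j$. At most $k+r$ indices occur, so $m\|\mathbf w\|^2\le\Gamma$. Thus
$$W:=\sum_{j\in\mathsf S^\star\setminus\mathsf L_0}|w_j|\le\sqrt{r\Gamma/m}.$$
The terms with $j\in\mathsf L_0$ are orthogonal to $\rho_{\mathsf L}$. Hence $W>0$, and $\bar a=W^{-1}\sum_{j\in\mathsf S^\star\setminus\mathsf L_0}w_j\phi_j$ satisfies
$$\langle\bar a,\rho_{\mathsf L}\rangle\ge(1-\zeta)\sqrt{m\Gamma/r}\ge\gamma.\qquad∎$$

*Rounds that reach step 3 without updating $\psi$.* By (1), each such round gains more than $\zeta^2/(4\sigma^2)$. The total gain before the phase ends is below $\zeta^2G$. There are therefore at most $4\sigma^2G=4X^{2/3}$ of these rounds.

*Rounds that update $\psi$.* Let $\Phi(\psi)=\log\sum_{a\in\mathcal A}e^{\langle a,\psi\rangle}$, and let $\psi'=\psi+\sigma\rho_{\mathsf L}$ be the updated vector. It lies within distance $\zeta/2$ of $\psi+\sigma\rho$. The embeddings have unit norm, so $P_{\psi'}\le e^\zeta p$ pointwise. Convexity of $\Phi$ and the failure of test 2(b) give
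$$\Phi(\psi')-\Phi(\psi)\le\sigma\,\mathbb E_{a\sim P_{\psi'}}\langle a,\rho_{\mathsf L}\rangle\le\sigma e^\zeta(1-\zeta)^2\gamma\le(1-\zeta)\sigma\gamma.$$
After $n$ updates, Lemma 9 yields
$$n\sigma\gamma\le\langle\bar a,\psi\rangle\le\Phi(\psi)\le\log(2t)+n(1-\zeta)\sigma\gamma.$$
Hence $n\le\log(2t)/(\zeta\sigma\gamma)\le2X^{2/3}$.

A phase thus takes at most $6X^{2/3}+2$ rounds. Each completed phase multiplies the gap by at most $1-\zeta^2$, so there are at most $\lceil\zeta^{-2}\log(1/\epsilon)\rceil$ phases. This proves the round bound.

*Progress per addition.* During a phase, the gap lies between $(1-\zeta^2)G$ and $G$. In particular, it is at least $\gamma^2$ and at least $\zeta^2G$.

By Lemma 9 and (1), an addition in step 2(a) reduces the gap by at least $\gamma^2$. In step 2(b), every squared correlation is smaller than the gap. By (1) and Jensen's inequality, the expected reduction is then at least
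$$\mathbb E_{a\sim p}\langle a,\rho_{\mathsf L}\rangle^2\ge(1-\zeta)^4\gamma^2=(1-\zeta)^6\,\frac{mG}r\ge(1-\eta)\,\frac mr\operatorname{gap}(\mathsf L).$$
Lemma 6 applies with $\alpha=(1-\eta)m/r$. ∎

### A.4 Proof of Theorem 4

*Construction.* Put $D=R+2$ and $B=\lfloor r/(2D)\rfloor\ge r/(4D)$. Choose disjoint groups $\mathsf G_1,\dots,\mathsf G_D\subseteq[t/2]$ of size $B$, and call their members *hidden*. With orthonormal vectors $\mathbf e_1,\dots,\mathbf e_{D-1}$, define
$$\mathbf u_1=\mathbf e_1,\qquad \mathbf u_i=\frac{\mathbf e_i-\mathbf e_{i-1}}{\sqrt2}\quad(1<i<D),\qquad \mathbf u_D=-\mathbf e_{D-1}.$$
Let $c_1=c_D=1$, and let $c_i=\sqrt2$ otherwise. Then $\sum_ic_i\mathbf u_i=0$.

Set $\mathbf v_j=\mathbf u_i$ for $j\in\mathsf G_i$. For each index $j$ that is not hidden, let $\mathbf v_j$ be a new unit vector orthogonal to all the others. In a further orthogonal space, take the $t$ unit vertices $\xi_{j,\pm}$ of a regular simplex. They sum to zero and have pairwise inner products $-1/(t-1)$. The training points are
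$$\phi_{j,\pm}=\pm\sqrt{1-\nu}\,\mathbf v_j+\sqrt\nu\,\xi_{j,\pm}.$$

These points have unit norm and sum to zero. For the model $\mathcal N(\theta,\mathbf I)$, we therefore have $\hat\theta=0$ and $\mathcal I=\mathbf I$, so each point is its own Fisher embedding. For an $s$-sparse vector $\mathbf w$, the simplex components give
$$\mathbf w^\top\mathbf K\mathbf w\ge\nu\,\frac{t\|\mathbf w\|^2-(\mathbf 1^\top\mathbf w)^2}{t-1}\ge\nu(1-s/t)\|\mathbf w\|^2.$$

Let
$$\mathbf y_0=\frac{t-1}{t\sqrt\nu}\sum_{j\in\mathsf G_1}(\xi_{j,+}-\xi_{j,-}),$$
and let the test point $\mathbf y$ be its projection onto the span of the training points. Then $z_{j,\pm}=\pm1$ for $j\in\mathsf G_1$, and $z_{j,\pm}=0$ otherwise.

The span of the training points is the orthogonal sum of three spaces. They are spanned by the differences $\phi_{j,+}-\phi_{j,-}$ for hidden $j$, by the remaining differences, and by the sums $\phi_{j,+}+\phi_{j,-}$. The vector $\mathbf y_0$ is orthogonal to the last two. Hence the $2DB\le r$ examples with hidden indices span $\mathbf y$. They give zero posterior variance, and $g(\mathsf S)\le g^\star$ for every $\mathsf S$.

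*The optimum is large.* Take $w_{j,\pm}=\pm c_i$ for $j\in\mathsf G_i$, and zero elsewhere. The $\mathbf v$ components cancel, and $\mathbf 1^\top\mathbf w=0$. Therefore
$$\mathbf z^\top\mathbf w=2B,\qquad \mathbf w^\top\mathbf K\mathbf w=\frac{\nu t}{t-1}\,4B(D-1)\le4\nu BD.$$
It follows that
$$g^\star\ge\frac{(\mathbf z^\top\mathbf w)^2}{\mathbf w^\top\mathbf K\mathbf w}\ge\frac B{\nu D}\ge\frac r{4\nu D^2}.$$

*Sets that miss the last group have small value.* The vector $\mathbf y'=(\mathbf e_1+\dots+\mathbf e_{D-1})/\sqrt{1-\nu}$ satisfies $\langle\mathbf y',\phi_{j,\pm}\rangle=z_{j,\pm}$ for all $j\notin\mathsf G_D$. If $\mathsf S$ uses no index of $\mathsf G_D$, then $\mathbf y$ and $\mathbf y'$ have the same projection onto its span. So
$$g(\mathsf S)\le\|\mathbf y'\|^2\le\frac D{1-\nu}\le\frac{4\nu D^3}{(1-\nu)r}\,g^\star.\tag{7}$$

*The last group stays hidden.* Choose the groups uniformly at random and fix the algorithm's random bits. The vector $\mathbf z$ depends only on $\mathsf G_1$. Kernel entries between examples with the same index do not depend on the groups. An entry with distinct indices equals $-\nu/(t-1)$ unless the indices lie in equal or adjacent groups.

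Define an ideal execution as follows. In round $s$, an entry is answered truthfully if its indices coincide or one of them lies in $\mathsf G_1\cup\dots\cup\mathsf G_s$. Every other entry is answered with $-\nu/(t-1)$. These answers depend only on $\mathsf G_1,\dots,\mathsf G_{s+1}$. By induction, the queries of round $s$ depend only on $\mathsf G_1,\dots,\mathsf G_s$.

Given those groups, more than $t/4$ indices remain. A fixed ideal answer is thus wrong with probability at most
$$\frac{DB}{t/4}\cdot\frac{3B}{t/4}.$$
The probability that some answer is wrong is at most $48qRDB^2/t^2\le12qr^2/t^2$.

The ideal output depends only on $\mathsf G_1,\dots,\mathsf G_{D-1}$, so it uses an index of $\mathsf G_D$ with probability at most $4kB/t\le kr/t$. Outside these two events, the real and ideal executions coincide and (7) applies. Averaging and then fixing the groups completes the proof. ∎

### A.5 Proof of Corollary 5

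For the upper bounds, use Theorems 1 and 3 with $\eta=1/4$ and $\epsilon=1/10$. The ratio is at least $0.8-e^{-3/2}>1/2$. A round uses $O(t^{5/4}\log t)$ queries, which is at most $t^{4/3}$ because $t\ge r^4$ is large.

For the lower bound in (a), suppose first that $7(R+1)>r$. Then $R=\Omega(r)$, which suffices because $r\ge\sqrt{r/\lambda}$. Otherwise apply Theorem 2 with $h=7$ and $\mu=\sqrt t$. Its last two terms are $O(t^{-1/6})$, so its first term must be at least $1/4$. Its logarithm is at most $\log(200r)$, and the bound follows.

For the lower bound in (b), suppose first that $2(R+2)>r$. Then $R=\Omega(r)$, which suffices because $r\ge(r/m)^{1/3}$. Otherwise apply Theorem 4 with $\nu=1.001m$, so that $m_{k+r}\ge m$ for large $t$. Its last two terms are again $O(t^{-1/6})$, which forces $(R+2)^3=\Omega(r/m)$. ∎
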